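# A Short Proof that Noisy Spiking Neurons Simulate Nets of Linear Saturated Gates in Temporal Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that noisy spiking neurons can simulate any feedforward net of linear saturated gates in temporal coding, with any prescribed precision and reliability, in a time that depends only on the number of layers. His model has initially linear postsynaptic potentials, a refractory period, bounded noise, and a stochastic firing rule that is reliable far from threshold. Weights and background inhibition may be arbitrarily strong, and the range of the gates must be small compared with the time constants of the neurons.

We give a shorter proof of this theorem. The potential of a neuron is made equal to the *median of three increasing linear functions*, so that it crosses the threshold at the median of their three crossing times. This median is exactly the output of the gate. Saturation therefore needs no separate argument, and one estimate handles the noise in the whole network. The construction uses three neurons per gate and is exact in the absence of noise. Precision and reliability affect only one scaling factor.

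## 1 Introduction

A spiking neuron can represent a number $x$ by firing $x$ time units before a reference time. The main theorem of (Maass, 1997) says that noisy neurons can evaluate sigmoidal neural nets in this code, in constant time per layer.

Weighted sums are easy to obtain in this code. Most of Maass's proof is concerned with the *saturation* of a gate. Auxiliary inhibition keeps a neuron from firing before its output window, and auxiliary excitation makes it fire before the window closes. Both have to be adapted to the desired precision, and both distort the output near the ends of the window. The analysis also has to follow postsynaptic potentials beyond their linear segments. It is then repeated in the presence of noise.

We show in this article that these steps can be avoided. In our network the potential of every neuron rises steadily from its first input until it fires. Saturation comes from an identity, and robustness against noise comes from a lower bound on the slope.

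Several ingredients are taken from earlier work. The computation of a weighted sum with the help of a reference spike is due to (Maass, 1997), and so is the suppression of noise by scaling up the weights. Linear segments of potentials were used to multiply time differences in (Maass, 1996), and stretching a short interval with a slow ramp is a classical device in electronics.

Exact simulations of ReLU nets are known for *noise-free* neurons. Stanojevic et al. (2022) rescale the weights and add a ramp to keep slopes positive, as we do, but they obtain the nonlinearity from an external pulse that forces a spike. Singh et al. (2023) compose separate modules for affine maps and for the ReLU, assuming a large or infinite linear segment. Neuman et al. (2024) prove Lipschitz bounds for firing times in networks with positive weights, which are related to our perturbation estimate. These results do not cover stochastic firing, and we know of no proof of the theorem for the noisy model other than the original one. The new step here is the median neuron. Our proof invokes none of the results just mentioned.

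The rest of this section fixes the models and explains the key mechanism. Section 2 contains the construction and ends with the Theorem and some remarks. Section 3 derives universal approximation.

A *$\pi_\gamma$-gate* maps inputs $x_1,\dots,x_n\in[0,\gamma]$ to $\pi_\gamma(y)$, where

$$y=b+\sum_{i=1}^n r_ix_i,\qquad \pi_\gamma(y)=\operatorname{med}\{0,y,\gamma\}.$$

Here med denotes the median, and the weights $r_i$ and the bias $b$ are arbitrary reals. A *feedforward net* $N$ has its inputs on layer $0$ and such gates on layers $1,\dots,L$. A gate may read from any earlier layer, and layer $L$ holds the outputs.

For spiking neurons we use the model of (Maass, 1997). A synapse $\langle u,v\rangle$ has a weight $w_{u,v}\ge0$, a delay $d_{u,v}\ge 0$, and a response function $\varepsilon_{u,v}$ that describes an excitatory or inhibitory postsynaptic potential (PSP). If $F_u$ is the set of firing times of $u$, the potential of $v$ is

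$$P_v(t)=BN_v+\sum_{\langle u,v\rangle}\ \sum_{t'\in F_u,\ t'<t}w_{u,v}\,\varepsilon_{u,v}(t-t').$$

The constant $BN_v<0$ is the background inhibition. The weights, signs and delays of the synapses and the constants $BN_v$ are chosen in the construction.

All neurons are rested at time $0$, and each has the threshold $\Theta$ until its first spike. Potential and threshold are perturbed by arbitrary functions $\alpha_v,\beta_v$ with $|\alpha_v(t)|+|\beta_v(t)|\le\nu$, for some constant $\nu$. Thus the first spike of $v$ is governed by

$$D_v(t)=P_v(t)+\alpha_v(t)-\Theta-\beta_v(t).$$

We use three properties of the model. In the first two, $\Delta>0$ is the smaller of two durations: the linear segment of a PSP and the refractory period.

**(A1) Linear onset.** For $0\le t\le d_{u,v}+\Delta$ we have $\varepsilon_{u,v}(t)=\pm(t-d_{u,v})_+$, where $z_+=\max\{z,0\}$. The sign is $+$ for excitatory and $-$ for inhibitory synapses.

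**(A2) Refractoriness.** No neuron fires twice within time $\Delta$. As in the original, this stands for an absolute refractory period, or for a threshold after a spike that is high enough to prevent firing at the potentials that occur.

**(A3) Stochastic firing.** For each bounded interval $I$ of positive length and each $p>0$ there is an $M>0$ such that, whatever input $v$ receives, each of the following *failures* has probability at most $p$:

- The first spike of $v$ falls in $I$, although $D_v\le-M$ on $I$ up to that spike.
- The neuron $v$ has not fired by the end of $I$, although $D_v\ge M$ on $I$.

No independence between neurons is assumed. A *noise-free* neuron fires its first spike when $P_v$ reaches $\Theta$.

A network input $x_i\in[0,\gamma]$ is given by an input neuron that fires at time $T_{in}-x_i$, where $T_{in}\ge\gamma$ is fixed. As in the original, a reference neuron $a_0$ fires at time $T_{in}$.

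The key mechanism is the following observation. For $\eta>0$ and $y\in\mathbb R$ let

$$\mu(s)=\operatorname{med}\{(1+\eta)(s+\gamma),\ \ \eta(s+y),\ \ (1+\eta)s\}. \tag{1}$$

This function is continuous and piecewise linear, with slope at least $\eta$. The three lines vanish at $-\gamma$, $-y$ and $0$. At the median of these points one line is zero, another is nonnegative, and the third is nonpositive. Hence

$$\mu(s)=0\quad\Longleftrightarrow\quad s=-\pi_\gamma(y). \tag{2}$$

A neuron can produce $\mu$ from a ramp that is slowed down by an inhibitory spike and later restored by an excitatory one. The times of these two spikes depend on $y$ only through $\eta y$. For small $\eta$ they therefore fit into a short time window, however large the weights of the gate are.

## 2 The Main Construction

Let $0<\gamma<\Delta/3$, and let $N$ be a feedforward net of $\pi_\gamma$-gates with $L$ layers. Choose $R$ such that $\sum_i|r_i|+|b|/\gamma\le R$ for every gate, and put $\eta=1/(2R+2)$. For every gate and all its inputs we then have

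$$\eta\le\tfrac12,\qquad \eta\sum_i|r_i|\le\tfrac12,\qquad \eta|y|\le\tfrac\gamma2,\qquad \eta|y-\gamma|\le\tfrac\gamma2 . \tag{3}$$

Fix a delay $d\ge\gamma$ and set $T_k=T_{in}+k\,(2d+\tfrac32\gamma)$. A value $z$ on layer $k$ will be represented by a spike at time $T_k-z$.

**Profiles.** We assign to each neuron a *nominal firing time*, starting from the given times of the input neurons and $a_0$. Each further neuron is specified by its incoming synapses, their delays, real coefficients $w_j$, and a number $\theta$. Its *profile* is

$$g(t)=\sum_j w_j\,(t-o_j)_+-\theta ,$$

where the *onset* $o_j$ is the nominal firing time of the $j$-th presynaptic neuron plus the delay. With $S=\min_j o_j$, each profile will have the following property for every network input:

$$\sum_j|w_j|\le4,\qquad g\text{ has slope}\ge\eta\text{ on }[S,\infty),\qquad g\text{ has a zero }\tau\in[S+\gamma,\,S+3\gamma]. \tag{$*$}$$

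Since $g=-\theta$ up to time $S$, it follows that $g$ is nondecreasing, that $\theta>0$, and that $\tau$ is unique. This $\tau$ is the nominal firing time of the neuron.

Consider a gate $G$ on layer $k$ that computes $\pi_\gamma(y)$, with $y=b+\sum_i r_ix_i$. Suppose that its inputs are already represented by nominal firing times. We add three neurons $u^+$, $u^-$ and $v_G$. Each receives its earliest onset from $a_0$. These onsets will be no earlier than $T_{in}$ because $d\ge\gamma$, so the required delays are nonnegative.

**The neurons $u^\pm$.** Measure time by $s=t-T_{k-1}-d$. The neuron that represents $x_i$ is connected with coefficient $-\eta r_i$ and onset $s=-x_i$. If it belongs to layer $k'$, this takes the delay $d+T_{k-1}-T_{k'}$. The neuron $a_0$ is connected with coefficient $w_0=1+\eta\sum_i r_i$ and onset $s=-\gamma$. With $\theta=c+w_0\gamma+\eta b$ for a constant $c$, the profile is

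$$w_0(s+\gamma)_+-\eta\sum_i r_i(s+x_i)_+-\theta ,$$

which equals $s-c-\eta y$ for $s\ge0$.

For $s>-\gamma$ the slope is $1+\eta\sum_{i:\,s<-x_i}r_i\ge\frac12\ge\eta$. The absolute values of the coefficients sum to at most $2$. We take

$$c=\tfrac32\gamma\ \text{ for }u^+,\qquad c=\tfrac12\gamma-\eta\gamma\ \text{ for }u^- .$$

In both cases $c+\eta y\in[0,2\gamma]$ by (3). So the profile vanishes at $s=c+\eta y$, and $(*)$ holds.

**The neuron $v_G$.** Now measure time by $s=t-T_k$. Connect $u^+$ and $u^-$ to $v_G$ with delay $d$ and coefficients $+1$ and $-1$. Their onsets are $s=\eta y$ and $s=\eta y-(1+\eta)\gamma$, and both exceed $-2\gamma$ by (3). Connect $a_0$ with coefficient $1+\eta$ and onset $s=-2\gamma$, and put $\theta=(1+\eta)\gamma$. For $s\ge-2\gamma$ the profile is

$$(1+\eta)(s+\gamma)-\big(s-\eta y+(1+\eta)\gamma\big)_++(s-\eta y)_+\;=\;A-(A-B)_++(C-B)_+ ,$$

where $A,B,C$ are the three lines in (1), in that order.

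We have $C<A$. The right side equals $A$ if $B\ge A$, equals $B$ if $C\le B\le A$, and equals $C$ if $B\le C$. Thus it is the median $\mu(s)$. By (2) it vanishes at $s=-\pi_\gamma(y)\in[-\gamma,0]$. The absolute values of the coefficients sum to $3+\eta$, so $(*)$ holds. The nominal firing time of $v_G$ is $T_k-\pi_\gamma(y)$, as desired.

**The network.** We carry this out for all gates, layer by layer. All nominal firing times then lie in $[0,T_L]$. For a factor $\lambda>0$ common to the whole network, realize each coefficient $w_j$ by a synapse of weight $\lambda|w_j|$ with the sign of $w_j$. Give each neuron the background $\Theta-\lambda\theta$, and take $\lambda$ so large that all backgrounds are negative.

If the predecessors of a neuron $v$ first fire at their nominal times, then (A1) and (A2) give $P_v(t)-\Theta=\lambda g(t)$ up to time $S+\Delta>\tau$. By induction, noise-free neurons fire their first spikes exactly at their nominal times.

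**Noise.** From here on we use only $(*)$. Let $\varepsilon,\delta>0$ be given. By decreasing $\varepsilon$ we may assume that $\varepsilon\le\gamma$ and $3\gamma+2\varepsilon<\Delta$. Put

$$K=7/\eta,\qquad h=\varepsilon K^{-2L},$$

and cover $[0,T_L+\varepsilon]$ by finitely many *cells* $[ih,(i+1)h]$.

By (A3) and the union bound there is an $M$ such that, with probability at least $1-\delta$, none of the constructed neurons has a failure in any cell. This $M$ depends neither on $\lambda$ nor on the network input. Increase $\lambda$ so that $\lambda h\ge M+\nu$, and consider a run without failures.

Give the input neurons and $a_0$ level $0$. For a gate $G$ on layer $k$, give $u^\pm$ level $2k-1$ and $v_G$ level $2k$. We claim that

> *the first spike of each neuron of level $\ell$ occurs within $K^\ell h$ of its nominal time.*

This is clear for $\ell=0$. Let $v$ have level $\ell\ge1$, and assume the claim for all lower levels. Put $e=K^{\ell-1}h$ and $q=5e/\eta$. Then

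$$h\le e,\qquad q+2h\le Ke\le\varepsilon\le\gamma .$$

The first PSP at the $j$-th synapse of $v$ begins within $e$ of $o_j\ge S$. Up to time $\tau+\varepsilon$ its age is therefore at most $3\gamma+2\varepsilon<\Delta$. By (A1) it has not left its linear segment, and by (A2) no second PSP has begun at that synapse. Since $z\mapsto z_+$ is $1$-Lipschitz,

$$|P_v(t)-\Theta-\lambda g(t)|\le4\lambda e\qquad\text{for }0\le t\le\tau+\varepsilon . \tag{4}$$

As $\tau-q\ge S$, property $(*)$ gives $g(t)\le-5e$ for $t\le\tau-q$ and $g(t)\ge5e$ for $t\ge\tau+q$. Together with (4) and $\lambda e\ge M+\nu$ this yields

$$D_v\le-M\ \text{ on }[0,\ \tau-q],\qquad D_v\ge M\ \text{ on }[\tau+q,\ \tau+q+2h].$$

A first spike before $\tau-q-h$ would lie in a cell contained in the first interval, and would be a failure. The second interval contains a whole cell, so $v$ has fired by time $\tau+q+2h$. The first spike of $v$ is therefore within $q+2h\le K^\ell h$ of $\tau$, which proves the claim.

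Since $K^{2L}h=\varepsilon$, we have proved the theorem of Maass in the following form.

**Theorem.** *Assume (A1)–(A3), let $0<\gamma<\Delta/3$, and fix $d\ge\gamma$. For every feedforward net $N$ of $\pi_\gamma$-gates with $L$ layers and all $\varepsilon,\delta>0$ there is a network $\mathcal N_{N,\varepsilon,\delta}$ of noisy spiking neurons with the following property. For every input $x\in[0,\gamma]^m$, with probability at least $1-\delta$, all outputs of $\mathcal N_{N,\varepsilon,\delta}$ in temporal coding are within $\varepsilon$ of those of $N$.*

*The computation time is $T_L-T_{in}=L\,(2d+\frac32\gamma)$, whatever the number of gates, the weights, $\varepsilon$ and $\delta$. Besides the input neurons and $a_0$, the network has three neurons per gate. It depends on $\varepsilon$ and $\delta$ only through the factor $\lambda$, and with noise-free neurons it simulates $N$ exactly.*

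**Remarks:**

1. The original theorem is stated for a sufficiently small $\gamma$ that depends on the neuron model, and inequality (9) in its proof also forces $3\gamma$ to be less than the length of the linear segment. We require the same of the refractory period. The original asks for refractoriness only over the output window and restricts attention to first spikes. Our choice of $\gamma$ lets us prove in (4) that later spikes do no harm.

2. The original proof assumes that an excitatory PSP stays high for some time after its linear segment, and that an inhibitory PSP is continuous and eventually vanishes. Neither assumption is used here, because each neuron fires before any of its PSPs leaves the linear segment. The auxiliary inhibition and excitation, the bounds on their strength, and the comparison argument for saturated inputs are all replaced by (2).

3. The induction works unchanged if the input spikes and the reference spike are displaced by up to $h$. The reference onsets may also be supplied by separate noisy auxiliary neurons with this precision.

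4. An output spike may miss the window $[T_L-\gamma,T_L]$ by up to $\varepsilon$. To keep it inside its window, take $\varepsilon\le\gamma/2$ and append the gate $z\mapsto\pi_\gamma\big(\varepsilon+(1-2\varepsilon/\gamma)z\big)$ to each output. Its values lie in $[\varepsilon,\gamma-\varepsilon]$. This costs one layer, and the total error is at most $2\varepsilon$.

5. The shorter proof costs a constant factor. A gate takes three neurons and two synaptic stages, where the original uses one neuron and one stage plus auxiliary neurons. Also, a positive weight $r_i$ becomes an inhibitory synapse, so the informal comments in (Maass, 1997) on Hebbian learning and rate coding do not carry over directly. As in the original, no bound is imposed on $\lambda$.

## 3 Universal Approximation in Temporal Coding

Universal approximation follows as in (Maass, 1997). We use this result of Leshno et al. (1993): if $\sigma:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then the linear combinations of the functions $x\mapsto\sigma(r\cdot x+b)$ are dense in $C(X)$ for every compact $X\subset\mathbb R^m$.

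**Corollary.** *Under the assumptions of the Theorem, let $F:[0,\gamma]^m\to[0,\gamma]^{m'}$ be continuous and let $\varepsilon,\delta>0$. Then there is a network of noisy spiking neurons with computation time $4d+3\gamma$ whose output, for each input $x$, is within $\varepsilon$ of $F(x)$ in every coordinate with probability at least $1-\delta$.*

*Proof.* Approximate each coordinate of $F$ uniformly within $\varepsilon/2$ by a linear combination of $\pi_\gamma$-gates. Applying $\pi_\gamma$ to this combination does not increase the error, because the coordinates of $F$ lie in $[0,\gamma]$. This gives a net with two layers, to which we apply the Theorem with precision $\varepsilon/2$. ∎

## 4 Conclusions

The simulation theorem rests on two elementary facts. The median of three increasing lines vanishes at the median of their zeros, which gives the linear saturated gate exactly. A function whose slope is bounded away from zero changes sign at nearly the same time after a small perturbation, which gives robustness against noise. The argument uses the exact linearity in (A1) and allows large weights. It makes no claim about the precision that can be reached with biologically realistic parameters.
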